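# Strong Control of the Familywise Error Rate in Group Sequential Crossover Trials with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Running Head:** Sequential Crossover Trials with Unknown Variance.

**Abstract:** When its variance components are known, a group sequential crossover trial has its largest familywise error rate under the global null hypothesis. Whether this remains true when the variance is estimated has been open, even for parallel arm trials. We prove that it does, exactly and for all stopping boundaries, once the group size exceeds a constant multiple of $\log^2(1/\alpha)$, where $\alpha$ is the error rate under the global null. The result covers maximum likelihood, restricted maximum likelihood and analysis of variance, with or without quantile substitution. Some such condition is necessary, since the property can fail at every fixed group size. The order $\log^2(1/\alpha)$ is optimal, and for $t$-tests with O'Brien–Fleming boundaries we find the sharp constant. We also give a modified statistic with exact strong control at every group size, and illustrate the results using the TOMADO trial.

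## 1. INTRODUCTION

Crossover trials compare treatments within patients, and so can need far fewer patients than parallel arm trials (Jones and Kenward, 2014). Interim analyses offer a further saving, because a treatment can be removed once its effect is clear. When several treatments share a control, the familywise error rate must usually be controlled for every configuration of their effects. This is simple to arrange if the worst configuration is known.

Magirr et al. (2012) showed that for parallel multi-arm multi-stage trials the worst configuration is the global null hypothesis. Grayling et al. (2017a, Theorem 2.2) obtained the corresponding result for crossover trials analysed with a linear mixed model. Later work covers generalised error rates (Grayling et al., 2017c) and the planned addition of arms (Greenstreet et al., 2021). All of these results take the variance to be known.

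In practice it is estimated. Quantile substitution (Whitehead et al., 2009) has been assessed by simulation for both parallel and crossover designs (Wason et al., 2016; Grayling et al., 2017a). Grayling et al. (2017b) calibrated multi-arm multi-stage $t$-tests under the global null, and stated that it is not known whether this gives strong control. To our knowledge the question has remained open.

The difficulty is that dropping one treatment changes the variance estimate used for all the others, in either direction. Kojima et al. (2026) studied a related coupling for binary outcomes, through the number of active arms, and found that the worst case can move away from the complete null. Their argument needs independent arms and a monotone coupling. A shared control and a pooled variance provide neither.

Here we extend the theorem of Grayling et al. (2017a) to estimated variance, under a condition on the group size of optimal order. This also answers the question of Grayling et al. (2017b). We then give an exact procedure for arbitrary group sizes, and consider the TOMADO trial (Quinnell et al., 2014) as an example.

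## 2. METHODS

### 2.1. Notation, Hypotheses and Analysis

We use the design of Grayling et al. (2017a). There are $D\ge2$ treatments: a control $d=0$ and $K=D-1$ experimental treatments. Each of at most $L$ stages recruits $n\ge3$ new patients. Let $A_m$ be the set of experimental treatments present in stage $m$, and put $r_m=|A_m|+1$.

Every patient in stage $m$ receives each of the $r_m$ treatments once, and each treatment is given to $n/r_m$ patients in each period. The allocation is a pre-specified function of $A_m$, and $n$ is assumed to permit it. We call a non-random sequence $\{1,\dots,K\}=A_1\supseteq\dots\supseteq A_l\neq\emptyset$ a *pattern*.

If patient $i$ of stage $m$ receives treatment $d$ in period $j$, the response is
$$y_{idm}=\mu_0+\pi_j+\tau_d+s_{im}+\epsilon_{idm},\qquad \pi_1=\tau_0=0 .$$
The $s_{im}\sim N(0,\sigma_b^2)$ and $\epsilon_{idm}\sim N(0,\sigma_e^2)$ are independent, and both $\sigma_b^2\ge0$ and $\sigma_e^2>0$ are unknown. We test $H_{0d}:\tau_d\le0$ for $d=1,\dots,K$.

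At analysis $l$ the model is fitted to all accumulated data by one of three methods:

- maximum likelihood (ML), using a global maximiser;
- restricted maximum likelihood (REML), using a global maximiser;
- analysis of variance (ANOVA), that is, least squares with fixed patient effects, estimating $\sigma_e^2$ by the residual mean square on $N=n\sum_{m\le l}|A_m|-2K$ degrees of freedom.

Let $\hat\sigma_l$ be the estimate of $\sigma_e$, and let $T_{dl}$ be the estimate of $\tau_d$ divided by its model-based standard error. Write $\Phi$ and $\Psi_\nu$ for the standard normal and $t_\nu$ distribution functions, with bars for upper tails, and $\phi=\Phi'$. Quantile substitution is equivalent to replacing $T_{dl}$ by $\Phi^{-1}\{\Psi_N(T_{dl})\}$. With or without it, we have six analysis procedures.

The boundaries satisfy $-\infty\le f_l\le e_l\le\infty$ and $f_L=e_L$. Treatment $d$ leaves the trial with $H_{0d}$ rejected if $T_{dl}\ge e_l$, and without rejection if $T_{dl}<f_l$. Otherwise it continues. Define the increasing set
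$$\mathcal R=\{z\in\mathbb R^L:\text{ for some } l,\ z_l\ge e_l\text{ and } z_m\ge f_m\text{ for all } m<l\}.$$
The stopping rules give the following *comparison principle*, which also underlies the proof of Magirr et al. (2012).

- If $T_{dl}\le z_l$ whenever $d$ is tested, then rejection of $H_{0d}$ implies $z\in\mathcal R$.
- If $T_{dl}\ge z_l$ whenever $d$ is tested, then $z\in\mathcal R$ implies rejection of $H_{0d}$.

We generate the $s_{im}$ and $\epsilon_{idm}$ for all treatments and stages, whether or not they are used. With $\bar\epsilon_{dm}$ the mean over patients, put
$$\theta_d=\sqrt n\,\tau_d/\sigma_e,\qquad G_{dm}=\sqrt n\,\bar\epsilon_{dm}/\sigma_e,\qquad W_{dm}=G_{dm}+\theta_d,$$
$$Z_{dl}=(2l)^{-1/2}\sum_{m\le l}(W_{dm}-W_{0m}),\qquad S_d=\sum_{m\le L}W_{dm}.$$
Let $U$ collect the $s_{im}$ and the $\epsilon_{idm}-\bar\epsilon_{dm}$. Then $G$ is a standard normal vector in $\mathbb R^{DL}$, independent of $U$. For fixed nuisance parameters the course of the trial is a function of $(W,U)$, and $\theta=(\theta_1,\dots,\theta_K)$ enters only through the mean of $W$.

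We write $F(\theta)$ for the familywise error rate. Throughout, $C$ denotes a positive constant, depending only on $D$ and $L$, whose value may change between occurrences.

### 2.2. Familywise Error Rate Control

We first describe the test statistics under every pattern at once. It matters below that the leading error in the variance estimate is bounded by a quantity independent of $G$.

**Theorem 2.1.** *For each of ML, REML and ANOVA the following hold.*

1. *For every pattern and every $d\in A_l$, the statistic before quantile substitution is $T_{dl}=Z_{dl}\,\sigma_e/\hat\sigma_l$.*
2. *There is a function $\Delta\ge0$ of $U$, with $E(e^{\lambda\Delta})\le Ce^{C\lambda^2}$ for $0\le\lambda\le\sqrt n/C$, such that simultaneously for all patterns and all $\theta$*
$$\left|\frac{\hat\sigma_l}{\sigma_e}-1\right|\le C\left(\frac{\Delta}{\sqrt n}+\frac{1+\|G\|^2}{n}\right)\tag{2.1}$$
*whenever the right side is at most $1/2$.*

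*Proof.* The proof is given in Appendix C. ∎

An approximation of $F$ by its known variance counterpart cannot by itself locate the maximum, because $F(0)-F(\theta)$ vanishes as $\theta\to0$. The proof of our main theorem therefore controls the gradient at the origin as well.

**Theorem 2.2.** *For every $D\ge2$ and $L\ge1$ there is a constant $C_0=C_0(D,L)$ with the following property. Let $0<\alpha\le1/2$ and*
$$n\ge C_0\log^2(1/\alpha).$$
*Then for each of the six procedures, all boundaries, and all values of the nuisance parameters:*

1. *if $F(0)=\alpha$, then $F(\theta)<\alpha$ for every $\theta\ne0$;*
2. *if $F(0)\le\alpha$, then $F(\theta)\le\alpha$ for every $\theta$.*

*Proof.* We use the three lemmas of Appendix A. Put $u=\{\log(1/\alpha)\}^{1/2}$, so that $u^2\ge\log2$ and $n\ge C_0u^4$. We will choose $\varepsilon\le1/10$ in terms of $D$ and $L$, and then $C_0$ large in terms of $\varepsilon$. Constants $C_\varepsilon$ may also depend on $\varepsilon$, but not on $C_0$.

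*Step 1: bounding the statistics.* Both $\|G\|^2$ and $\Delta$ have exponential tails. Hence there is an $M=M(\varepsilon,D,L)$ for which
$$\mathcal B=\{\|G\|^2>Mu^2\}\cup\{\Delta>Mu^2\}$$
has probability at most $\varepsilon\alpha$. Outside $\mathcal B$, the right side of (2.1) is at most $C_\varepsilon(1+\Delta)/\sqrt n$, which is below $1/2$ for large $C_0$.

By Theorem 2.1, the statistic used in the trial is $h_l(Z_{dl})$, where $h_l(z)$ is either $z\sigma_e/\hat\sigma_l$ or $\Phi^{-1}\{\Psi_N(z\sigma_e/\hat\sigma_l)\}$. This random function is increasing. Let $Z_{dl}(\theta')$ be the value of $Z_{dl}$ obtained from the same $G$ with parameter $\theta'$. If $\|\theta'\|_1\le1/u$, then $|Z_{dl}(\theta')|\le C_\varepsilon u$ outside $\mathcal B$. So by (2.1), Lemma A.1 and $u^2\le\sqrt n$,
$$|h_l\{Z_{dl}(\theta')\}-Z_{dl}(\theta')|\le\eta:=C_\varepsilon u(1+\Delta)/\sqrt n\quad\text{outside }\mathcal B.\tag{2.2}$$
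This holds whichever $\theta$ generated the trial, and $\eta$ is independent of $W$.

Define
$$\mathcal E(x)=\{(Z_{d1}+x,\dots,Z_{dL}+x)\in\mathcal R\text{ for some }d\},$$
and put $\mathcal E^\pm=\mathcal E(\pm\eta)$ and $g=\mathrm{pr}_0\{\mathcal E(0)\}$. Let $\mathcal H$ be the event that the trial rejects at least one hypothesis. At $\theta=0$, the comparison principle gives
$$\mathcal E^-\subseteq\mathcal H\subseteq\mathcal E^+\quad\text{outside }\mathcal B.\tag{2.3}$$

*Step 2: the bounding events are close.* Let $p\in[\alpha/2,3\alpha/2]$, $z=\Phi^{-1}(p)$ and $b=\sqrt{2L}$. The usual bounds on Mills' ratio give
$$u/C\le\phi(z)/p\le Cu.\tag{2.4}$$
Since $-1\le(\log\Phi)''\le0$,
$$p\,e^{-Cu\eta-b^2\eta^2/2}\le\Phi(z-b\eta)\le\Phi(z+b\eta)\le p\,e^{Cu\eta}.$$
Now $u\eta\le C_\varepsilon(1+\Delta)/\sqrt{C_0}$, and $E(e^\Delta)\le C$. For large $C_0$ it follows that
$$E\{\Phi(z-b\eta)\}\ge(1-\varepsilon)p,\qquad E\{\Phi(z+b\eta)\}\le(1+\varepsilon)p.\tag{2.5}$$

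Suppose $F(0)=\alpha$. We apply Lemma A.2(1) conditionally on $U$, together with (2.3) and (2.5). If $g<\alpha/2$, we obtain $\alpha\le(1+\varepsilon)\alpha/2+\varepsilon\alpha$. If $g>3\alpha/2$, we obtain $\alpha\ge3(1-\varepsilon)\alpha/2-\varepsilon\alpha$. Both are false, so $g\in[\alpha/2,3\alpha/2]$.

Taking $p=g$ now gives $\mathrm{pr}_0(\mathcal E^+\setminus\mathcal E^-)\le3\varepsilon\alpha$. Thus under $\theta=0$, any two of $\mathcal H$, $\mathcal E^+$ and $\mathcal E(0)$ differ on an event of probability at most $4\varepsilon\alpha$.

*Step 3: configurations near the origin.* By Lemma A.2(2) and (2.4), there is an $a=a(D,L)>0$ such that $E_0(1_{\mathcal E(0)}S_d)\ge2a\alpha u$ for all $d\ge1$. For small $\varepsilon$, Step 2 and Lemma A.3(1) then give
$$E_0(1_{\mathcal H}S_d)\ge a\alpha u,\qquad E_0(1_{\mathcal E^+}S_d)\ge a\alpha u .$$
Lemma A.3(2) provides $\rho=\rho(D,L)\in(0,1]$ such that, for $\theta\le0$ with $\|\theta\|_1\le\rho/u$,
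$$F(\theta)=\mathrm{pr}_\theta(\mathcal H)\le\alpha\left(1-\tfrac12au\|\theta\|_1\right),\qquad
\mathrm{pr}_\theta(\mathcal E^+)\le\alpha\left(1+4\varepsilon-\tfrac12au\|\theta\|_1\right).\tag{2.6}$$
The first inequality proves part (1) for these $\theta$.

*Step 4: all other configurations.* If $\theta\le0$ and $\|\theta\|_1>\rho/u$, let $\theta'=\rho\theta/(u\|\theta\|_1)$. If instead some $\theta_k>0$, let $\theta'_k=-\rho/u$ for one such $k$, and $\theta'_d=0$ for $d\ne k$. In both cases $\theta'\le0$, $\|\theta'\|_1=\rho/u$, and $\theta_d\le\theta'_d$ for every true $H_{0d}$.

For such $d$, outside $\mathcal B$, (2.2) gives
$$h_l\{Z_{dl}(\theta)\}\le h_l\{Z_{dl}(\theta')\}\le Z_{dl}(\theta')+\eta .$$
By the comparison principle and (2.6),
$$F(\theta)\le\mathrm{pr}_{\theta'}(\mathcal E^+)+\varepsilon\alpha\le\alpha(1+5\varepsilon-a\rho/2).$$
Choosing $\varepsilon\le a\rho/20$ completes part (1).

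For part (2), if $F(0)\ge\alpha/4$ we apply part (1) at level $F(0)$, after multiplying $C_0$ by nine. If $F(0)<\alpha/4$, then (2.3), (2.5) and Lemma A.2(1) force $g\le\alpha/2$. The comparison in Step 4, now with $\theta'=0$, gives $F(\theta)\le(1+\varepsilon)\alpha/2+\varepsilon\alpha<\alpha$. ∎

The next theorem shows that the condition on $n$ cannot be removed, and that its order cannot be lowered. For $D\ge3$ and $L\ge2$, put
$$k_j=K+(L-1)j,\qquad \gamma^*=\min_{1\le j<K}\frac{\log(K/j)}{1/k_j-1/k_K}.$$

**Theorem 2.3.** *Let $D\ge3$ and $L\ge2$, and use ANOVA without quantile substitution.*

1. *For every fixed $n$, the ratio $\sup_\theta F(\theta)/F(0)$ is unbounded over finite stopping boundaries.*
2. *Fix real $f_1,\dots,f_{L-1}$, and take the efficacy boundaries $e_l=c\sqrt{L/l}$ of O'Brien and Fleming (1979). Let $n,c\to\infty$ with $c^4/(4n)\to\gamma\in(0,\infty)$, and write $\alpha=F(0)$. Then $\log^2(1/\alpha)/n\to\gamma$, and*
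$$\frac{\sup_\theta F(\theta)}{\alpha}\longrightarrow\max_{1\le j\le K}\ \frac jK\exp\left\{\gamma\left(\frac1{k_j}-\frac1{k_K}\right)\right\}.\tag{2.7}$$
*If $\gamma>\gamma^*$, this limit exceeds one. If $\gamma<\gamma^*$, then $\theta=0$ is the unique maximiser of $F$ for all sufficiently large $n$.*

*Proof.* The proof is given in Appendix B. ∎

**Corollary 2.4.** *Theorems 2.2 and 2.3 hold for parallel multi-arm multi-stage trials with $n$ patients per remaining arm per stage and pooled variance $t$-statistics, with $k_j$ replaced by $k_j+L$. For both types of trial they also hold if the whole trial stops at the first rejection.*

*Proof.* Define $G$, $W$ and $U$ as before, without patient or period effects. The pooled sum of squares has two parts. The part within arms and stages is a function of $U$, distributed as $\sigma_e^2\chi^2$ on $(n-1)\sum_m r_m$ degrees of freedom. The part between stages is at most $\sigma_e^2\|G\|^2$ and has at most $DL$ degrees of freedom. Hence (C.1) and Theorem 2.1 hold, and the proofs apply with the new degrees of freedom.

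Stopping at the first rejection never increases $F(\theta)$, and leaves it unchanged for $\theta\le0$. All lower bounds in Appendix B use $\theta\le0$. ∎

### 2.3. Design Characteristics

Under the condition of Theorem 2.2, boundaries need only be calibrated at $\theta=0$, for the procedure actually to be used. For a guarantee at every group size, Theorem 2.3(1) shows that the usual $t$-test must be changed. It is enough to fix its degrees of freedom in advance.

The construction is elementary. It combines the idea of Stein (1945), used sequentially by Denne and Jennison (2000), with the fixed weights of Cui et al. (1999) and Lehmacher and Wassmer (1999). It also dispenses with complete blocks.

Fix weights $\omega_m>0$ and integers $\nu_1\ge1$ and $\nu_2,\dots,\nu_L\ge0$. The group size and sequences of stage $m$ may be any function of earlier data. Fit each stage separately by least squares, with fixed effects for patients, periods, treatments and any further nuisance effects present, such as carryover.

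We require the stage estimates $\hat\tau_d^{(m)}$, $d\in A_m$, to be unbiased with covariances $\sigma_e^2\kappa_m(1+\delta_{dd'})$, where $\kappa_m>0$ is known and $\delta$ is the Kronecker delta. Youden squares, for instance, are incomplete block designs with this property when there is no carryover. We also require at least $\nu_m$ residual degrees of freedom. Before running the stage, select a $\nu_m$-dimensional subspace of its residual space. Let $R_m$ be the squared length of the projection of the responses onto that subspace, and use
$$\tilde T_{dl}=\frac{\sum_{m\le l}\omega_m\hat\tau_d^{(m)}/\sqrt{2\kappa_m}}{\left(\sum_{m\le l}\omega_m^2\right)^{1/2}\left(\sum_{m\le l}R_m\big/\sum_{m\le l}\nu_m\right)^{1/2}}.$$

**Theorem 2.5.** *For all boundaries, the trial based on $\tilde T_{dl}$ has its largest familywise error rate at $\tau=0$. That rate depends only on $D$, the boundaries, the $\omega_m$ and the $\nu_m$.*

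*Proof.* Given the past, the variables $\zeta_{dm}=(\hat\tau_d^{(m)}-\tau_d)/(\sigma_e\sqrt{2\kappa_m})$, $d\in A_m$, are jointly standard normal with correlations $1/2$. They are independent of $R_m/\sigma_e^2\sim\chi^2_{\nu_m}$. Using auxiliary randomisation, extend them to an equicorrelated $K$-vector, and generate the corresponding variables for stages that are not run. The conditional laws no longer involve the past, so the whole array has a fixed joint law.

Let $\tilde T^0_{dl}$ be the statistic formed from this array, with $\sigma_e\zeta_{dm}$ in place of $\hat\tau_d^{(m)}/\sqrt{2\kappa_m}$. For a true $H_{0d}$ we have $\tilde T_{dl}\le\tilde T^0_{dl}$ whenever $d$ is tested, with equality if $\tau_d=0$. By the comparison principle, the familywise error rate is at most
$$\mathrm{pr}\{(\tilde T^0_{d1},\dots,\tilde T^0_{dL})\in\mathcal R\text{ for some }d\},$$
with equality at $\tau=0$. ∎

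The proof also applies with a known $\sigma_e$ in the denominator. Equal weights and the designs of Section 2.1 then give $\tilde T_{dl}=Z_{dl}$, and we recover Theorem 2.2 of Grayling et al. (2017a).

## 3. EXAMPLE: TOMADO

TOMADO compared three treatments for sleep apnoea–hypopnoea with a control, so $K=3$. The sequential versions studied by Grayling et al. (2017a) include designs with $L=3$ and $n=36$, and a small design with $L=2$ and $n=12$.

For $L=3$ we have $(k_1,k_2,k_3)=(5,7,9)$, and
$$\gamma^*=\min\left\{\tfrac{45}{4}\log3,\ \tfrac{63}{2}\log\tfrac32\right\}\approx12.36 .$$
At $\alpha=0.05$ and $n=36$, the ratio $\log^2(1/\alpha)/n$ is about $0.25$. This suggests a wide margin for O'Brien–Fleming boundaries, although a limit theorem does not certify an individual design.

Theorem 2.5 does provide such a guarantee. We may take $\nu_1=102$ and $\nu_2=\nu_3=34$. The final analysis then has 170 degrees of freedom, compared with between 174 and 318 for the usual statistic. As an indication of the cost, the $0.98$ quantiles of $t_{170}$ and $t_{318}$ are $2.070$ and $2.062$.

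For the small design, take $e_2=6$ and very wide interim boundaries. The final analysis has 66 degrees of freedom if no treatment is dropped, and 42 if two are. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, Lemma A.1 gives
$$\frac{\bar\Psi_{42}(6)}{\bar\Psi_{66}(6)}\ge\exp\left\{\frac{65.5\log(102/66)-42\log(78/42)}{2}\right\}>3.5 .$$
By (B.1), the maximal familywise error rate exceeds the global null rate by more than 16%. The level here is extreme, of order $10^{-7}$.

## 4. DISCUSSION

With an estimated variance, the global null hypothesis is not always the worst configuration. Removing a treatment takes away one opportunity for a false rejection, but it also takes away degrees of freedom and so thickens the tails of the remaining statistics. We have shown that the first effect prevails, for all boundaries, when $n\ge C_0\log^2(1/\alpha)$. No condition of smaller order suffices.

Some limitations remain. We have not evaluated $C_0$, and our proof would give a large value. Theorem 2.2 therefore does not establish strong control for the usual statistics in a specified small trial. The sharp constant $\gamma^*$ is proved only for the ANOVA statistic and the boundaries of Theorem 2.3. For ML and REML, the global null rate can depend on $\sigma_b^2/\sigma_e^2$, and calibration must allow for this. Finally, we have assumed normal responses and no missing data.

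## APPENDIX A: FURTHER TECHNICAL DETAILS

The first lemma is due to Wallace (1959). We include a short proof.

**Lemma A.1.** *For $x\ge0$ and $\nu\ge1$, let $w=\{\nu\log(1+x^2/\nu)\}^{1/2}$. Then*
$$\{1-1/(2\nu)\}^{1/2}w\le\Phi^{-1}\{\Psi_\nu(x)\}\le w.$$
*Consequently $|\Phi^{-1}\{\Psi_\nu(x)\}-x|\le|x|(1+x^2)/(2\nu)$ for all real $x$.*

*Proof.* If $x$ is distributed as $|t_\nu|$, then $w$ has density proportional to $e^{-w^2/2}\{y/(1-e^{-y})\}^{1/2}$, where $y=w^2/\nu$. Its ratio to the standard half-normal density is increasing. Its ratio to the half-normal density with precision $1-1/(2\nu)$ is proportional to $\{y/\sinh(y/2)\}^{1/2}$, which is decreasing. The two resulting stochastic orderings are the stated bounds. The consequence follows from $x^2\{1-x^2/(2\nu)\}\le w^2\le x^2$ and symmetry. ∎

**Lemma A.2.** *Let $\mathcal E(x)$, $g$ and $b$ be as in the proof of Theorem 2.2. For all boundaries:*

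1. $\Phi\{\Phi^{-1}(g)-b|x|\}\le\mathrm{pr}_0\{\mathcal E(x)\}\le\Phi\{\Phi^{-1}(g)+b|x|\}$;
2. $E_0(1_{\mathcal E(0)}S_d)\ge\phi\{\Phi^{-1}(g)\}/(2K)$ *for $d=1,\dots,K$.*

*Proof.* 1. Subtracting $x\sqrt2(\sqrt m-\sqrt{m-1})$ from each $W_{0m}$ adds $x$ to every $Z_{dl}$. This translation has length at most $b|x|$. The bounds follow from the Neyman–Pearson lemma for a normal shift.

2. We use the Gaussian isoperimetric inequality (Borell, 1975): the closed Euclidean $t$-neighbourhood of a Borel set of standard normal measure $g$ has measure at least $\Phi\{\Phi^{-1}(g)+t\}$.

Suppose $W$ is within distance $t$ of a point of the closed set $\mathcal E(0)$. After adding $2t$ to each $W_{dm}$ with $d\ge1$, every difference $W_{dm}-W_{0m}$ is at least its value at that point. Since $\mathcal R$ is increasing, the shifted vector lies in $\mathcal E(0)$. Hence
$$\mathrm{pr}_{(2t,\dots,2t)}\{\mathcal E(0)\}\ge\Phi\{\Phi^{-1}(g)+t\}\qquad(t\ge0),$$
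with equality at $t=0$. Differentiating there gives $2\sum_{d=1}^KE_0(1_{\mathcal E(0)}S_d)\ge\phi\{\Phi^{-1}(g)\}$. The $K$ terms are equal by symmetry. ∎

**Lemma A.3.** *Let $0<\alpha\le1/2$ and $u=\{\log(1/\alpha)\}^{1/2}$, and let $\mathcal A$ be an event determined by $(W,U)$.*

1. *If $\mathrm{pr}_0(\mathcal A)\le\varepsilon\alpha$ with $\varepsilon\le1$, then $E_0(1_{\mathcal A}|S_d|)\le C\sqrt\varepsilon\,\alpha u$.*
2. *For each $a>0$ there is a $\rho=\rho(a,D,L)\in(0,1]$ with the following property. If $\mathrm{pr}_0(\mathcal A)\le2\alpha$ and $E_0(1_{\mathcal A}S_d)\ge a\alpha u$ for all $d\ge1$, then*
$$\mathrm{pr}_\theta(\mathcal A)\le\mathrm{pr}_0(\mathcal A)-\tfrac12a\alpha u\|\theta\|_1\qquad(\theta\le0,\ \|\theta\|_1\le\rho/u).$$

*Proof.* Take $q=3u^2\ge2$, so that $\alpha^{1-1/q}=e^{1/3}\alpha$. Part (1) follows from Hölder's inequality and $\|S_d\|_{L^q}\le C\sqrt q$.

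The likelihood ratio of $\theta$ to $0$ is $e^y$, with $y=\sum_d\theta_dS_d-L\|\theta\|^2/2$. For $\|\theta\|_1\le1/u$, normal moment bounds give $\|y\|_{L^{4q}}\le Cu\|\theta\|_1$ and $\|e^{|y|}\|_{L^{2q}}\le C$. As $|e^y-1-y|\le y^2e^{|y|}$,
$$\Big\|e^y-1-\sum_d\theta_dS_d\Big\|_{L^q}\le Cu^2\|\theta\|_1^2 .$$
For $\theta\le0$, Hölder's inequality now gives
$$\mathrm{pr}_\theta(\mathcal A)\le\mathrm{pr}_0(\mathcal A)-a\alpha u\|\theta\|_1+C\alpha u^2\|\theta\|_1^2.$$
Take $\rho=\min\{1,a/(2C)\}$. ∎

## APPENDIX B: PERFORMANCE WHEN THE GROUP SIZE IS SMALL RELATIVE TO THE LEVEL

Here we prove Theorem 2.3, taking $\sigma_e=1$. Let $T_d^{(j)}$ be the final statistic under the fixed pattern $A_2=\dots=A_L=\{1,\dots,j\}$. For $d\le j$ and $\theta_d=0$, it has a $t$-distribution on $N_j=nk_j-2K$ degrees of freedom.

*Proof of part (1).* Take $e_L=c$, and $e_l=-f_l=x$ for $l<L$. As $x\to\infty$, the probability of any early stopping at $\theta=0$ tends to zero. Thus $\limsup F(0)\le K\bar\Psi_{N_K}(c)$.

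For fixed $x$, let $\theta_1=0$ and $\theta_2,\dots,\theta_K\to-\infty$. Treatments $2,\dots,K$ then leave at the first analysis with probability tending to one. Letting $x\to\infty$ afterwards, the probability of rejecting $H_{01}$ tends to $\mathrm{pr}(T_1^{(1)}\ge c)$. Therefore
$$\liminf_{x\to\infty}\frac{\sup_\theta F(\theta)}{F(0)}\ge\frac{\bar\Psi_{N_1}(c)}{K\bar\Psi_{N_K}(c)}.\tag{B.1}$$
Since $N_1<N_K$, the right side tends to infinity with $c$. ∎

*Proof of part (2).* Constants may now also depend on $\gamma$ and the interim futility boundaries. Put $p=\bar\Phi(c)$ and $\Gamma_j=je^{\gamma/k_j}$. Call an event *negligible* if its probability is $o(p)$ uniformly in $\theta$. Call treatment $d\ge1$ *central* if $-c^{-1/2}\le\theta_d\le0$.

Suppose $\nu/n\to k>0$ and $c'=c+O(c/n)$. By Lemma A.1, $\bar\Psi_\nu(c')=\bar\Phi(z)$ with $z>0$ and $z^2=c^2-c^4/(2\nu)+o(1)$. Hence
$$\bar\Psi_\nu(c')/p\to e^{\gamma/k}.\tag{B.2}$$

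*Step 1: negligible events.* The event $\{\|G\|^2>2c^2\}\cup\{\Delta>c^{3/2}\}$ is negligible, by the chi-squared tail and Theorem 2.1 with $\lambda=c$. All inclusions between events below are understood outside it. There, under every pattern,
$$|\hat\sigma_l-1|\le C(1+\Delta)/c^2=o(1).\tag{B.3}$$
The following events are then negligible.

- **(a)** A true hypothesis is rejected before stage $L$. This requires $Z_{dl}\ge\{1-o(1)\}c\sqrt{L/l}$ for some $l<L$.
- **(b)** A central $d$ has $Z_{dL}\ge\{1-o(1)\}c$, and a central $d'$ leaves for futility at some $l<L$. With $r=\mathrm{corr}(Z_{dL},Z_{d'l})\in(0,1)$, the variable $Z_{dL}-rZ_{d'l}$ must exceed $\{1-o(1)\}c$. It has mean $o(1)$ and variance $1-r^2$.
- **(c)** Two central treatments both have $Z_{dL}\ge\{1-o(1)\}c$. The sum of these two variables has variance $3$ and must exceed $\{2-o(1)\}c$.

*Step 2: lower bounds.* Let $\theta^{(j)}$ have its first $j$ entries equal to $0$ and the others equal to $-n$. The latter treatments leave at the first analysis. By (a) and (b), the event of a rejection agrees with $\bigcup_{d\le j}\{T_d^{(j)}\ge c\}$ up to a negligible event. By (c), the intersections within this union are negligible. So (B.2) gives
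$$F(\theta^{(j)})/p\to\Gamma_j.\tag{B.4}$$
In particular $\alpha/p\to\Gamma_K$, whence $u^2=\log(1/\alpha)\sim c^2/2$ and $u^4/n\to\gamma$.

*Step 3: an upper bound.* We claim that, uniformly over $\theta$ with exactly $j$ central treatments,
$$F(\theta)/p\le e^{\gamma/k_j}\sum_{d\text{ central}}e^{-c|\theta_d|/2}+o(1).\tag{B.5}$$
Fix a true $H_{0d}$. By (B.3), its rejection at stage $L$ implies the event $\mathcal D=\{Z_{dL}\ge c-C(1+\Delta)/c\}$. Log-concavity of $\bar\Phi$ gives
$$\mathrm{pr}(\mathcal D\mid U)\le p\exp\{C(1+\Delta)-c|\theta_d|\}.$$
By the moment bound for $\Delta$, we have $\mathrm{pr}(\mathcal D)=O(p)$, and $\mathcal D$ is negligible if $d$ is not central. The events $\mathcal D\cap\{\Delta>c^{1/2}\}$ and $\{Z_{dL}>c+c^{-1/3}\}$ are negligible too. We may therefore assume that $d$ is central, $\Delta\le c^{1/2}$ and $|Z_{dL}-c|\le c^{-1/3}$.

For every $d'$ and $l<L$, define
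$$Z^\dagger_{d'l}=Z_{d'l}-\mathrm{corr}(Z_{d'l},Z_{dL})(Z_{dL}-c).$$
The array $Z^\dagger$ is independent of $(Z_{dL},U)$, and its entries are normal with variance at least $1/L$. Let $\mathcal N$ be the event that some $Z^\dagger_{d'l}$ lies within $c^{-1/4}$ of $f_l$ or $e_l$. Then $\mathrm{pr}(\mathcal N)=O(c^{-1/4})$, so $\mathcal N\cap\mathcal D$ is negligible by independence.

Under our assumptions $|Z_{d'l}-Z^\dagger_{d'l}|\le c^{-1/3}$. By (B.3), $f_l\hat\sigma_l$ and $e_l\hat\sigma_l$ are within $Cc^{-1/2}$ of $f_l$ and $e_l$. Outside $\mathcal N$, the realised pattern therefore equals the pattern $A^\dagger$ obtained by applying the stopping rules to $Z^\dagger$. By (a) and (b), we need only consider patterns $A$ that retain all central treatments to stage $L$. These have $\sum_m|A_m|\ge k_j$.

For such an $A$, (C.1) gives $\hat\sigma_L\ge s_A:=(Q_0/N)^{1/2}$. Here $Q_0$ is a function of $U$, and is chi-squared on $N-O(1)$ degrees of freedom. By independence, the probability of rejecting $H_{0d}$ is at most
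$$\sum_A\mathrm{pr}(A^\dagger=A)\,\mathrm{pr}(Z_{dL}\ge cs_A)+o(p).$$
We have $\mathrm{pr}(s_A<1/2)\le e^{-n/C}=o(p)$, and $\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy}$ for $x,y\ge0$. Together with (B.2), these give
$$\mathrm{pr}(Z_{dL}\ge cs_A)\le p\{e^{\gamma/k_j-c|\theta_d|/2}+o(1)\}.$$
Summing over $A$ and $d$ proves (B.5). Then (B.4) and (B.5) prove (2.7).

*Step 4: exact maximality.* Let $\gamma<\gamma^*$, so that $\Gamma_j<\Gamma_K$ for all $j<K$. Put $\mathcal H_k=\{T_k^{(K)}\ge c\}$, and let $\mathcal H$ again be the event of any rejection. At $\theta=0$, Step 2 and Lemma A.3(1) give
$$E_0(1_{\mathcal H}S_d)=\sum_kE_0(1_{\mathcal H_k}S_d)+o(\alpha u).$$
Under the full pattern, $\hat\sigma_L$ is independent of $(S_0,\dots,S_K)$. The terms with $k\ne d$ therefore vanish. The remaining term is
$$\sqrt{L/2}\;E_0(1_{\mathcal H_d}Z_{dL})\ge\{1-o(1)\}c\alpha/K.$$
Since $c/u\to\sqrt2$, Lemma A.3(2) applies with $a=1/K$ for large $n$. It gives $F(\theta)<\alpha$ for all non-zero $\theta\le0$ with $\|\theta\|_1\le\rho/u$.

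For every other non-zero $\theta$, either fewer than $K$ treatments are central, or all are central and some $|\theta_d|\ge\rho/(Ku)$. In both cases the right side of (B.5) is eventually below $\Gamma_K$ by a fixed amount. Since $\alpha/p\to\Gamma_K$, again $F(\theta)<\alpha$. ∎

## APPENDIX C: TECHNICAL PROOFS

*Proof of Theorem 2.1.* Fix a pattern. Let $y$ be the response vector, $X\beta$ its mean and $V$ its covariance matrix.

**1.** Let $a$ be the indicator of treatment $d$ minus the indicator of the control, divided by $ln$. By period balance, $a^{\mathsf T}y$ is unbiased for $\tau_d$. The vector $a$ lies in the column space of $X$. It sums to zero within each patient, so $Va=\sigma_e^2a$.

Consequently $a^{\mathsf T}y$ is uncorrelated with every linear unbiased estimator of zero. It is therefore the generalised least squares estimator for all values of the variance components, with variance $2\sigma_e^2/(ln)$. The same argument applies with fixed patient effects. Dividing $a^{\mathsf T}y$ by $\{2\hat\sigma_l^2/(ln)\}^{1/2}$ gives the result.

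**2.** Let $\mathcal M$ be the span of the stage-by-period and stage-by-treatment indicators. It contains the columns of $X$ and has dimension $\sum_m(2r_m-1)\le2DL$. Its orthogonal complement is the orthogonal sum of the following spaces:

- $\mathcal V_0$, the vectors orthogonal to $\mathcal M$ that sum to zero within each patient, of dimension $n_0=(n-2)\sum_m|A_m|$;
- $\mathcal V_m$ for $m=1,\dots,l$, the vectors supported on stage $m$ that are constant within patients and sum to zero, of dimension $n_m=n-1$.

The matrix $V$ acts on these as multiplication by $v_0=\sigma_e^2$ and $v_m=\sigma_e^2+r_m\sigma_b^2$. It leaves $\mathcal M$ invariant and has no other eigenvalues. With $\xi=y-X\beta$ and $P$ denoting orthogonal projection, put
$$Q_i=\|P_{\mathcal V_i}\xi\|^2/v_i\sim\chi^2_{n_i}\quad(i=0,\dots,l),\qquad J=\|V^{-1/2}P_{\mathcal M}\xi\|^2 .$$

Write $\xi=\xi'+\xi''$, where $\xi'\in\mathcal M$ has entries $\sigma_eG_{dm}/\sqrt n$ and $\xi''$ is a function of $U$. Then each $Q_i$ is a function of $U$. Also $J\le2\|G\|^2+2J'$, where $J'=\|V^{-1/2}P_{\mathcal M}\xi''\|^2$. Since $\mathrm{cov}(\xi'')\preceq V$, the variable $J'$ is stochastically at most $\chi^2_{2DL}$. Define
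$$\Delta=n^{-1/2}\max_{\text{patterns}}\Big(\sum_i|Q_i-n_i|+J'\Big).$$
For $0\le s\le1/4$ we have $E(e^{s|Q_i-n_i|})\le2e^{2n_is^2}$ and $E(e^{sJ'})\le2^{DL}$. Moreover $n_i\le nDL$, and the number of patterns depends only on $D$ and $L$. Hölder's inequality and summation over patterns give the moment bound for $\Delta$.

Now let
$$B=\sum_i|Q_i-n_i|+J+4DL\le2\sqrt n\,\Delta+2\|G\|^2+4DL.$$
It suffices to prove that $|\hat\sigma_l/\sigma_e-1|\le CB/n$ when $B<(n-2)/6$.

For ANOVA, the residual space is the sum of $\mathcal V_0$ and a subspace of $\mathcal M$ consisting of within-patient contrasts. Hence
$$\hat\sigma_l^2/\sigma_e^2=(Q_0+J'')/N,\qquad 0\le J''\le J,\qquad 0\le N-n_0\le2DL,\tag{C.1}$$
and the bound follows.

For ML and REML, let $V'$ be a candidate covariance matrix, with corresponding eigenvalues $v_i'$. Up to a constant, minus twice the profile or restricted log-likelihood is
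$$\ell(V')=\sum_i\Big(n_i\log v_i'+\frac{Q_iv_i}{v_i'}\Big)+\log\det(V'|_{\mathcal M})+\min_{\beta'}\|V'^{-1/2}(P_{\mathcal M}y-X\beta')\|^2,$$
with the additional term $\log\det(X^{\mathsf T}V'^{-1}X)$ for REML.

Put $x_i=\log(v_i/v_i')$ and $t=\max_i|x_i|$, so that $e^{-t}V\preceq V'\preceq e^tV$. On passing from $V$ to $V'$, the log-determinant terms fall by at most $4DLt$ in total. The minimised quadratic form falls by at most $(1-e^{-t})J\le tJ$.

We have $Q_i\ge(n-2)/2$, and $e^x-1-x\ge\min(x^2,|x|)/3$ for all $x$. Therefore
$$\begin{aligned}\ell(V')-\ell(V)&\ge\sum_i\{Q_i(e^{x_i}-1-x_i)+(Q_i-n_i)x_i\}-t(J+4DL)\\&\ge\frac{n-2}{6}\min(t^2,t)-tB .\end{aligned}$$
At a global maximiser of the likelihood the left side is at most zero, so $\min(t,1)\le6B/(n-2)<1$. Hence $|\log(\hat\sigma_l^2/\sigma_e^2)|\le t\le6B/(n-2)$, which gives the required bound. ∎

## REFERENCES

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30: 207–216.

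Cui, L., Hung, H. M. J., and Wang, S.-J. (1999). Modification of sample size in group sequential clinical trials. *Biometrics* 55: 853–857.

Denne, J. S. and Jennison, C. (2000). A group sequential t-test with updating of sample size. *Biometrika* 87: 125–134.

Grayling, M. J., Wason, J. M. S., and Mander, A. P. (2017a). Group sequential crossover trial designs with strong control of the familywise error rate. arXiv:1710.03492.

Grayling, M. J., Wason, J. M. S., and Mander, A. P. (2017b). An optimised multi-arm multi-stage clinical trial design for unknown variance. arXiv:1710.03490.

Grayling, M. J., Wason, J. M. S., and Mander, A. P. (2017c). Efficient determination of optimised multi-arm multi-stage experimental designs with control of generalised error-rates. arXiv:1712.00229.

Greenstreet, P., Jaki, T., Bedding, A., Harbron, C., and Mozgunov, P. (2021). A multi-arm multi-stage platform design that allows pre-planned addition of arms while still controlling the family-wise error. arXiv:2112.06195.

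Jones, B. and Kenward, M. G. (2014). *Design and Analysis of Cross-Over Trials*, 3rd edition. Boca Raton: Chapman & Hall/CRC.

Kojima, M., Sunami, H., and Takeda, K. (2026). Finite-boundary reduction and exact verification of strong familywise error in active-count-coupled multi-arm efficacy–toxicity monitoring. arXiv:2609.06886.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55: 1286–1290.

Magirr, D., Jaki, T., and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99: 494–501.

O'Brien, P. C. and Fleming, T. R. (1979). A multiple testing procedure for clinical trials. *Biometrics* 35: 549–556.

Quinnell, T. G., et al. (2014). A crossover randomised controlled trial of oral mandibular advancement devices for obstructive sleep apnoea-hypopnoea (TOMADO). *Thorax* 69: 938–945.

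Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16: 243–258.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics* 30: 1121–1130.

Wason, J., Magirr, D., Law, M., and Jaki, T. (2016). Some recommendations for multi-arm multi-stage trials. *Statistical Methods in Medical Research* 25: 716–727.

Whitehead, J., Valdés-Márquez, E., and Lissmats, A. (2009). A simple two-stage design for quantitative responses with application to a study in diabetic neuropathic pain. *Pharmaceutical Statistics* 8: 125–135.
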